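# FAST-FORWARDING ADAM AND GRADIENT DESCENT: A PASSIVE SECOND TRACK BEATS EVERY POLYNOMIAL KŁ RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-track methods such as STNAdam evaluate gradients along one sequence and report a second sequence, which is never fed back. We ask how much such a passive track can gain at a degenerate solution, where the first track has only the power-law rate given by the Kurdyka-Łojasiewicz (KŁ) exponent. We show that it can beat every power law. Our second track reads only past iterates and their losses. For analytic losses, it comes within $k^{-M}$ of the limiting objective value, or goes below it, for every $M$ and all large $k$, whatever the KŁ exponent. This holds for every bounded run of gradient descent. It also holds almost surely for the first track of STNAdam with SAGA, SVRG or SARAH, when that track converges to a local minimizer at which the proximal map is smooth. The proof rests on a coverage theorem: a run determines the objective on a set inside which the iteration can be continued for any polynomial number of steps. For $C^\infty$ objectives, every power of $k$ is attainable and no prescribed faster rate is.

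## 1 INTRODUCTION

Overparameterized models and factorized imaging problems often have degenerate minimizers, near which first-order methods are slow. Momentum, adaptive learning rates and variance reduction are the usual remedies. The STNAdam paper [STN] combines all three for the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+g(x),\qquad f:=\frac1N\sum_{i=1}^N f_i, \tag{1}$$

where each $f_i$ is smooth and $g$ has a computable proximal map.

Its distinctive proposal is to keep two tracks. The first, $x^k$, is a proximal Adam iteration. The second, $\widetilde x^k$, is the output. The second track is *passive*: no gradient is evaluated on it, and the first track never reads it. For a KŁ exponent $\vartheta\in(\frac12,1)$, the rate stated in [STN] for the output is $k^{-(1-\vartheta)/(2\vartheta-1)}$, which is also the rate of the ordinary proximal gradient method. This leaves the following question open.

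> Can a passive second track converge faster than the track it observes, and by how much?

A passive track cannot choose its data. The iterates form a thin set that may approach the solution from one side. The solution need not be isolated, and no asymptotic expansion of the iterates is known in general.

### 1.1 RELATED WORK

**KŁ rates**: Convergence of descent methods on analytic functions is due to Absil et al. (2005), and the rates to Attouch & Bolte (2009). The slow rates are real: an analytic gradient flow that converges non-exponentially does so at an exact power rate (Choi & Hung, 2024). The analysis in [STN] uses the expected KŁ inequality of Driggs et al. (2021). Zhang (2026) shows that this does not follow from the ordinary inequality, and argues pathwise instead. We use no result of [STN], and our Lemma 3 is a pathwise argument of this known kind.

**Extrapolation**: Anderson (1965) and Scieur et al. (2016) combine past iterates, and the standard guarantees for these schemes concern linearly convergent iterations. On smooth convex problems, Luner & Grimmer (2024) give a final extrapolation worth about $\sqrt{k/\log k}$ further steps. Slow scalar iterations with a known form of expansion can be accelerated (Sablonnière, 1991), but no transformation accelerates all logarithmically convergent sequences (Delahaye & Germain-Bonne, 1982). Davis et al. (2024) obtain a nearly linear rate under fourth-order growth by changing the query points. To our knowledge, no passive rule was known to improve the exponent on general analytic functions, even for gradient descent.

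**Fitted models**: Our rule uses ridge regression with a pessimistic penalty, an idea from offline reinforcement learning (Jin et al., 2021). Guarantees for fitted models depend on the data covering a good solution. Coverage is usually assumed, or enforced by extra samples (Conn et al., 2009). Here it is proved.

**Tools**: Invariance of the Zariski closure of an orbit is a classical idea (see Hrushovski et al., 2018). We use it over Robinson's asymptotic field (Lightstone & Robinson, 1975), together with the approximation theorem of Greenberg (1966) in its analytic form (Schappacher, 1983).

### 1.2 OUR CONTRIBUTIONS

(i) **Automatic coverage**: A smooth random iteration that converges at a power rate determines every smooth function, to any polynomial accuracy, on an almost invariant set (Theorem 1).

(ii) **Rates beyond every power**: For analytic losses, one rule with no tuning parameter gives $\Phi(\widetilde x^k)\le\Phi(x^*)+k^{-M}$ for every $M$ and all large $k$. It applies to the first track of STNAdam (Theorem 2), and to gradient descent and SGD (Theorem 3). It needs no convexity, no isolated solution and no knowledge of $\vartheta$.

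(iii) **Sharpness**: On $C^\infty$ functions, every deterministic passive rule misses any prescribed superpolynomial rate (Theorem 4).

Section 2 describes the method and Section 3 analyzes it. Section 4 treats other first tracks and sharpness, and Section 5 states the limitations. The proofs are in the appendix.

## 2 THE PROPOSED METHOD

**First track**: Fix $\mu,\nu\in[0,1)$, $\alpha,\varepsilon>0$ and $x^0\in\operatorname{dom}g$. Given a gradient estimate $v^k$, set

$$\begin{aligned}
\varpi^{k+1}&=\mu_k\varpi^k+(1-\mu_k)v^k, & s_{k+1}&=\sqrt{\nu_ks_k^2+(1-\nu_k)\|v^k\|^2},\\
t_k&=\frac{\alpha}{s_{k+1}+\varepsilon}, & x^{k+1}&\in\operatorname{prox}_{t_kg}\big(x^k-t_k\varpi^{k+1}\big).
\end{aligned}\tag{2}$$

Here $\mu_k=\mu\frac{1-\mu^k}{1-\mu^{k+1}}\le\mu$, and $\nu_k$ is defined likewise. This is the first track of [STN], with the bias corrections absorbed into the weights. Ties in the proximal step are broken deterministically.

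**Gradient estimators**: The random choices $\xi_k$ are independent and identically distributed. Each consists of a uniform batch $B_k$ of size $b$ and, for SVRG and SARAH, an independent coin with heads probability $p\in(0,1)$. Each estimator has a memory $a$, an updated memory $a^+$ and an error measure $\Upsilon(x,a)$.

- **Exact**: $v=\nabla f(x)$, with $B=\{1,\dots,N\}$, $p=1$ and $\Upsilon=0$.
- **SAGA**: $v=\frac1b\sum_{i\in B}(\nabla f_i(x)-a_i)+\frac1N\sum_ia_i$, and $a_i$ is replaced by $\nabla f_i(x)$ for $i\in B$. Here $p=b/N$ and $\Upsilon=\frac1N\sum_i\|\nabla f_i(x)-a_i\|^2$.
- **SVRG** (loopless): $v$ and $\Upsilon$ are as for SAGA. All the $a_i$ are replaced on heads, and none on tails.
- **SARAH**: $a=(x^-,v^-)$ and $a^+=(x,v)$. On heads $v=\nabla f(x)$, and on tails $v=v^-+\frac1b\sum_{i\in B}(\nabla f_i(x)-\nabla f_i(x^-))$. Here $\Upsilon=\|v^--\nabla f(x^-)\|^2+L^2\|x-x^-\|^2$.

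The constant $L$ is a common Lipschitz constant of the $\nabla f_i$. In each case $\sqrt\Upsilon$ is $L$-Lipschitz in $x$. Since a batch mean is unbiased and has variance at most that of one sample,

$$\mathbb E\|v-\nabla f(x)\|^2\le\Upsilon(x,a),\qquad \mathbb E\,\Upsilon(x,a^+)\le(1-p)\Upsilon(x,a),\qquad \|a^+-a\|\le C\sqrt{\Upsilon(x,a)}. \tag{3}$$

Throughout, $c$ and $C$ denote positive constants independent of the iteration count.

**Second track**: Fix an order $m\ge1$, and let $\phi(u)$ be the vector of all monomials in $u\in\mathbb R^d$ of degree less than $m$. For $k\ge2$, put

$$W_k=\{j:k/2\le j<k\},\qquad W_{k,i}=\{j\in W_k:i\in B_j\},\qquad \phi_j=\phi(x^j-x^k),$$

$$r_k=\frac1k+\max_{j\in W_k}\|x^j-x^k\|,\qquad \lambda_k=k\,r_k^{2m}.$$

Fit each loss by ridge regression:

$$w_i=\arg\min_w\ \|w\|^2+\frac1{\lambda_k}\sum_{j\in W_{k,i}}\big(\langle w,\phi_j\rangle-f_i(x^j)\big)^2,\qquad \Sigma_i=I+\frac1{\lambda_k}\sum_{j\in W_{k,i}}\phi_j\phi_j^\top. \tag{4}$$

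The fitted objective and its uncertainty are

$$\widehat f_k(y)=\frac1N\sum_i\langle w_i,\phi(y-x^k)\rangle,\qquad \sigma_k(y)^2=\|y-x^k\|^{2m}+\sum_i\|\phi(y-x^k)\|^2_{\Sigma_i^{-1}}.$$

---

**Algorithm 1** Fast-forward track

---

1. Run (2), recording $x^j$ and the losses $f_i(x^j)$ for $i\in B_j$.
2. At time $k$, compute (4).
3. **Output** a point $\widetilde x^k$ that minimizes $\widehat f_k(y)+g(y)+k\,\sigma_k(y)$ over $\|y-x^k\|\le1$, to within $k^{-m}$.

---

**Remark 1.** The recorded losses come from the oracle calls that supply the gradients. For fixed $m$, the data enter only through $r_k$ and a fixed number of moment sums. If the output is refreshed at powers of two, the overhead is constant memory, constant work per iteration, and $\log_2k$ minimization problems of fixed size.

**Remark 2.** When $g=0$, the gap between the two tracks of [STN] is bounded by a geometrically weighted sum of the norms of recent gradient estimates. On $f(x)=x^4$ with $x^k\asymp k^{-1/2}$, this gap is $O(k^{-3/2})$. So those two tracks have the same rate.

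**Lemma 1.** *Suppose that the $f_i$ are $C^\infty$ and $\{x^k\}$ is bounded. There are constants $C_m$ such that*

$$|\widehat f_k(y)-f(y)|\le C_m\sigma_k(y)\qquad\text{whenever }\|y-x^k\|\le1.$$

*If the $f_i$ are real analytic, one can take $C_m\le C^m$.*

## 3 CONVERGENCE ANALYSIS

Let $\kappa=\min\{p,1-\mu,1-\nu\}$.

**Assumption 1.** *Each $f_i$ is $C^\infty$ with $L$-Lipschitz gradient, $g$ is proper and lower semicontinuous, $\Phi$ is bounded below, and $\alpha/\varepsilon\le\kappa^2/(60L)$.*

Given a point $x^*$, put $t^*=\alpha/(\|\nabla f(x^*)\|+\varepsilon)$. We call $x^*$ **regular** if the following two conditions hold.

(R1) For some $\vartheta<1$, we have $\operatorname{dist}(0,\partial\Phi(x))\ge c(\Phi(x)-\Phi(x^*))^\vartheta$ whenever $x$ is near $x^*$ and $\Phi(x)-\Phi(x^*)$ is small and positive.

(R2) The map $(u,t)\mapsto\operatorname{prox}_{tg}(u)$ is single-valued and $C^\infty$ near $(x^*-t^*\nabla f(x^*),t^*)$, and sends this pair to $x^*$.

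We may increase $\vartheta$, so we take $\vartheta>\frac12$. Condition (R1) always holds for analytic $f$ and semialgebraic $g$ (Bolte et al., 2007). At a stationary point, (R2) holds if $g=0$. For $g=\lambda\|\cdot\|_1$ it holds if $|\partial_lf(x^*)|<\lambda$ whenever $x_l^*=0$. More generally, it is the usual consequence of a smooth active manifold with strict complementarity (Daniilidis et al., 2006).

Write $z^k=(x^k,\varpi^k,s_k,a^k)$ for the state, and define

$$\Psi(z)=\|\varpi-\nabla f(x)\|^2+\big(|s|-\|\nabla f(x)\|\big)^2+\frac4\kappa\Upsilon(x,a),\qquad V(z)=\Phi(x)+\frac\kappa L\Psi(z).$$

Let $z^*$ be the unique state over $x^*$ with $\Psi=0$ and $s\ge0$. Put $U=V-\Phi(x^*)$ and $\bar z=(x,\varpi,|s|,a)$.

> **Step 1.** We establish descent in a form that tolerates a change of sign in Adam's square root.

A *step* $z\mapsto z^+$ means (2) with any weights $\mu'\in[0,\mu]$ and $\nu'\in[0,\nu]$. If $\nabla f(x^*)=0$ and $z$ is near $z^*$, we also allow $s^+$ to be the negative root, with the sign depending arbitrarily on $\xi$.

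**Lemma 2.** *Under Assumption 1, every step from a state with $V(z)<\infty$ satisfies*

$$D:=V(z)-\mathbb E V(z^+)\ge\frac{\kappa^2}{8L}\Psi(z)+L\,\mathbb E\|x^+-x\|^2. \tag{5}$$

*If $x^*$ is regular, $z$ is near $z^*$ and $0\le U(z)\le1$, then for every $\xi$,*

$$\|\bar z^+-\bar z\|\le C\sqrt D,\qquad D\ge c\,U(z)^{2\vartheta}. \tag{6}$$

**Lemma 3.** *Under Assumption 1, the following holds almost surely. Suppose that $x^k$ converges to a regular point $x^*$, and that either the gradients are exact or $x^*$ is a local minimizer. Then*

$$\|z^k-z^*\|=O(k^{-\beta})\quad\text{for some }\beta>0. \tag{7}$$

> **Step 2.** We show that a run covers a set in which it can be continued. This step involves no objective function.

Let the $\xi_j$ be independent and identically distributed on a finite set, with probabilities $p_\xi>0$. Let $z^j\in\mathbb R^n$ be any function of $\xi_0,\dots,\xi_{j-1}$.

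We call a realization a **smooth run** if it satisfies (7) for some $z^*$ and the following condition holds. There are $C^\infty$ maps $F_\xi$ near $(z^*,0)\in\mathbb R^{n+1}$ and $C^\infty$ functions $Q_\xi\ge0$ near $z^*$, with $F_\xi(z^*,0)=z^*$ and $Q_\xi(z^*)=0$, such that for every $M$,

$$z^{j+1}=T^+_{\xi_j}(z^j)+O(j^{-M}),\qquad\text{where }\ T^\pm_\xi(z):=F_\xi\Big(z,\pm\sqrt{Q_\xi(z)}\Big).$$

The square root is there to accommodate Adam. For an iteration of smooth maps, take $Q_\xi=0$.

**Theorem 1.** [Coverage] *Almost surely, a smooth run has the following property. For every $\delta\in(0,\beta)$ and $M>0$ there is $K$ such that, for all large $k$, some set $S_k\subseteq\{\|z-z^*\|\le k^{-\delta}\}$ satisfies:*

(a) *$S_k$ contains $z^j$ for some $j\in W_k$.*

(b) *Fix any $\xi$. Let $P$ be a polynomial in $z-z^k$, of any degree, with coefficients in $[-1,1]$. If $|P(z^j)|\le k^{-K}$ for all $j\in W_k$ with $\xi_j=\xi$, then $|P|\le k^{-M}$ on $S_k$.*

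(c) *If $z\in S_k$ and $\|z-z^*\|\le k^{-2\delta}$, there is $z'$ with $\|z'-z\|\le k^{-M}$ such that, for each $\xi$, at least one of $T^\pm_\xi(z')$ lies in $S_k$.*

By (a) and (c), the iteration can be continued inside $S_k$, with any sequence of random choices and with tiny perturbations, for as long as it stays near $z^*$. By (b), the recorded data already determine the objective along this continuation. The continuation need not follow the actual future of the run, so no stability assumption is required.

> **Step 3.** We continue the descent inside $S_k$ and obtain the rate.

**Theorem 2.** *Under Assumption 1, the following holds almost surely. Suppose that $x^k$ converges to a regular point $x^*$, and that either the gradients are exact or $x^*$ is a local minimizer.*

(i) *For every $M$ there is $m_0$, depending on the run, such that Algorithm 1 with any fixed order $m\ge m_0$ satisfies*

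$$\Phi(\widetilde x^k)\le\Phi(x^*)+k^{-M}\qquad\text{for all large }k. \tag{8}$$

(ii) *If the $f_i$ are real analytic and the order at time $k$ is $m=\lceil\sqrt{\log k}\,\rceil$, then (8) holds for every $M$.*

*In both cases $\widetilde x^k\to x^*$.*

**Remark 3.** Near a local minimizer, (R1) implies the error bound $\operatorname{dist}(y,\{\Phi\le\Phi(x^*)\})\le C(\Phi(y)-\Phi(x^*))^{1-\vartheta}$ (Drusvyatskiy et al., 2015). In case (ii), the distance from $\widetilde x^k$ to the set of local minimizers is therefore $O(k^{-M})$ for every $M$. If $x^*$ is an isolated minimizer, the same holds for $\|\widetilde x^k-x^*\|$.

## 4 OTHER FIRST TRACKS AND SHARPNESS

The second track does not need to know which method produced its data.

**Theorem 3.** *Let $g=0$, and let the $f_i$ be $C^\infty$ with $L$-Lipschitz gradients. The conclusions of Theorem 2 hold when (2) is replaced by either of the following methods and $x^k$ converges to a point $x^*$ satisfying (R1).*

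(i) *Gradient descent with a constant step $0<t<2/L$.*

(ii) *SGD with one uniform sample per step and $t_j=t_1j^{-\gamma}$, where $\frac12<\gamma<1$. Here the conclusions hold almost surely on the event that $\|x^j-x^*\|=O(j^{-\beta})$ for some $\beta>0$.*

For analytic $f$, every bounded run in (i) converges (Absil et al., 2005) and (R1) is automatic. So (i) covers every bounded run, including those that converge to a saddle point. Conditions for the event in (ii) are given by Tadić (2015).

**Corollary 1.** *Suppose that gradient descent as in (i) converges to a local minimizer of an analytic function. There is a transformation of $x^0,\dots,x^k$ alone, independent of $f$ and $t$, whose output satisfies $\|\nabla f(\widetilde x^k)\|=O(k^{-M})$ for every $M$.*

For the converse, let a *passive rule* be any deterministic function of $x^0,\dots,x^k$ and of all derivatives of $f$, including its values, at these points.

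**Theorem 4.** *Let $\omega_k>0$ satisfy $\omega_k=O(k^{-M})$ for every $M$. For every passive rule there is a coercive $f\in C^\infty(\mathbb R)$, with $L$-Lipschitz gradient, a unique critical point and KŁ exponent $\frac34$, such that the rule applied to gradient descent with step $1/(2L)$ gives*

$$f(\widetilde x^k)-\min f\ge\omega_k\qquad\text{for infinitely many }k.$$

## 5 CONCLUDING REMARKS

The KŁ exponent limits how fast the iterates approach a solution, but it places no polynomial limit on the accuracy that can be extracted from them. A passive second track, as proposed in [STN], can gain every power of $k$.

The result is asymptotic, and the proof gives no explicit bound on the required order or on the time at which (8) begins to hold. The regression has $\binom{d+m-1}{d}$ features, and we make no claim of practical efficiency in high dimension. We do not treat limits where (R2) fails, or variance-reduced runs that converge to a saddle point. Whether analytic losses allow a rate $\exp(-k^c)$ remains open.

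## REFERENCES

[STN] *STNAdam: Stochastic two-track Nesterov-accelerated adaptive momentum estimation.* Manuscript.

P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 1965.

H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 2009.

J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.

S. Bosch, U. Güntzer, R. Remmert. *Non-Archimedean Analysis.* Springer, 1984.

B. Choi, P.-K. Hung. Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510, 2024.

A. Conn, K. Scheinberg, L. Vicente. *Introduction to Derivative-Free Optimization.* SIAM, 2009.

A. Daniilidis, W. Hare, J. Malick. Geometrical interpretation of the predictor-corrector type algorithms in structured optimization problems. *Optimization*, 2006.

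D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.

J.-P. Delahaye, B. Germain-Bonne. The set of logarithmically convergent sequences cannot be accelerated. *SIAM J. Numer. Anal.*, 1982.

D. Driggs, J. Tang, J. Liang, M. Davies, C.-B. Schönlieb. A stochastic proximal alternating minimization for nonsmooth and nonconvex optimization. *SIAM J. Imaging Sci.*, 2021.

D. Drusvyatskiy, A. Ioffe, A. Lewis. Curves of descent. *SIAM J. Control Optim.*, 2015.

M. Greenberg. Rational points in Henselian discrete valuation rings. *Publ. Math. IHÉS*, 1966.

E. Hrushovski, J. Ouaknine, A. Pouly, J. Worrell. Polynomial invariants for affine programs. *LICS*, 2018.

Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

A. Lightstone, A. Robinson. *Nonarchimedean Fields and Asymptotic Expansions.* North-Holland, 1975.

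A. Luner, B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.

H. Matsumura. *Commutative Algebra*, 2nd ed. Benjamin/Cummings, 1980.

P. Sablonnière. Comparison of four algorithms accelerating the convergence of a subset of logarithmic fixed point sequences. *Numer. Algorithms*, 1991.

N. Schappacher. L'inégalité de Łojasiewicz ultramétrique. *C. R. Acad. Sci. Paris*, 1983.

D. Scieur, A. d'Aspremont, F. Bach. Regularized nonlinear acceleration. *NeurIPS*, 2016.

V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.

N. Zhang. An inexact Riemannian proximal momentum variance-reduced method: complexity bounds and KL sequential convergence. arXiv:2608.16355, 2026.

# A APPENDIX

Section A.1 proves Lemmas 1–3 and two auxiliary lemmas. Sections A.2 and A.3 prove Theorems 1 and 2. Section A.4 proves the results of Section 4.

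## A.1 LEMMAS

**Proof of Lemma 1.** Let $\tau_i$ be the vector of Taylor coefficients of $f_i$ at $x^k$ of degree less than $m$. On a closed ball containing the unit neighborhood of the run, there is $C_m'$ with

$$\|\tau_i\|\le C_m',\qquad |f_i(y)-\langle\tau_i,\phi(y-x^k)\rangle|\le C_m'\|y-x^k\|^m.$$

For analytic $f_i$, Cauchy's estimates allow $C_m'\le C^m$.

Let $J$ be the objective in (4). Then

$$\|\tau_i-w_i\|_{\Sigma_i}^2=J(\tau_i)-J(w_i)\le J(\tau_i)\le2C_m'^2.$$

By Cauchy–Schwarz, $|\langle\tau_i-w_i,\phi(y-x^k)\rangle|\le\sqrt2\,C_m'\sigma_k(y)$. Add the Taylor remainder, average over $i$, and take $C_m=3C_m'$. $\square$

**Proof of Lemma 2.** Put $e=v-\nabla f(x)$, $\rho=\varpi^+-\nabla f(x)$ and $h=x^+-x$. Convexity of the squared norm and the triangle inequality in $\mathbb R^2$ give, respectively,

$$\|\rho\|^2\le\mu\|\varpi-\nabla f(x)\|^2+\|e\|^2,\qquad \big(|s^+|-\|\nabla f(x)\|\big)^2\le\nu\big(|s|-\|\nabla f(x)\|\big)^2+\|e\|^2.$$

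With (3), these yield $\mathbb E\|\rho\|^2\le\Psi(z)$ and $\mathbb E\Psi(x,\varpi^+,s^+,a^+)\le(1-\frac\kappa2)\Psi(z)$. The function $\sqrt\Psi$ is $L\sqrt{6/\kappa}$-Lipschitz in $x$. Using $(u+u')^2\le u^2/(1-\frac\kappa4)+\frac4\kappa u'^2$, we obtain

$$\mathbb E\Psi(z^+)\le\Big(1-\frac\kappa4\Big)\Psi(z)+\frac{24L^2}{\kappa^2}\mathbb E\|h\|^2. \tag{A.1}$$

Comparing $x^+$ with $x$ in the proximal problem gives

$$\Phi(x^+)-\Phi(x)\le\|\rho\|\|h\|+\Big(\frac L2-\frac1{2t}\Big)\|h\|^2\le\frac{\kappa^2}{8L}\|\rho\|^2+\Big(\frac{2L}{\kappa^2}+\frac L2-\frac1{2t}\Big)\|h\|^2.$$

We have $0<t\le\kappa^2/(55L)$. This includes the negative root, which is allowed only when $s^+$ is close to zero. Taking expectations and adding $\kappa/L$ times (A.1) proves (5).

Each value of $\xi$ has positive probability. Hence (3), (5) and (A.1) bound $\|e\|^2$, $\|\rho\|^2$, $\|h\|^2$, $\|a^+-a\|^2$ and $\Psi(z^+)$ by $CD$ for every $\xi$. Both $\|\varpi^+-\varpi\|$ and $\big||s^+|-|s|\big|$ are at most $\|e\|+\sqrt{\Psi(z)}$. This proves the first inequality in (6).

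Under (R2), the optimal value of the proximal problem is locally Lipschitz in $(u,t)$, because its minimizers are locally bounded. Subtracting the quadratic term shows that

$$(u,t)\mapsto g(\operatorname{prox}_{tg}(u))\ \text{ is Lipschitz near }(x^*-t^*\nabla f(x^*),t^*). \tag{A.2}$$

So $(x^+,\Phi(x^+))$ is near $(x^*,\Phi(x^*))$ when $z$ is near $z^*$. The vector $\nabla f(x^+)-\varpi^+-h/t$ belongs to $\partial\Phi(x^+)$ and has norm at most $C\sqrt D$. By (R1),

$$U(z)=D+\mathbb EU(z^+)\le CD+CD^{1/(2\vartheta)}.$$

Since $0\le U(z)\le1$ and $2\vartheta>1$, the second inequality in (6) follows. $\square$

**Proof of Lemma 3.** Summing (5) gives $\sum_k\mathbb E\Psi(z^k)<\infty$. So almost surely, $x^k\to x^*$ implies $z^k\to z^*$.

Fix a regular local minimizer. Choose an open neighborhood $\mathcal N$ of its state on which (6) applies and from which every step lands in $\{0\le U\le1\}$. This is possible by (A.2).

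Fix $k_0$, and let $\chi_k$ be the indicator that $z^{k_0},\dots,z^k\in\mathcal N$. For $k>k_0$, put $u_k=\mathbb E[U(z^k)\chi_k]$, and let $D_k$ be the value of $D$ at time $k$. By (6) and Jensen's inequality,

$$u_{k+1}\le u_k-\mathbb E[D_k\chi_k]\le u_k-cu_k^{2\vartheta}.$$

Thus $u_k=O(k^{-1/(2\vartheta-1)})$. By Cauchy–Schwarz,

$$\mathbb E\sum_{k\le j<2k}\|z^{j+1}-z^j\|\chi_j\le C\sqrt{ku_k}=O(k^{-2\beta}),\qquad \beta:=\frac{1-\vartheta}{2(2\vartheta-1)}.$$

Apply Markov's inequality and Borel–Cantelli along powers of two. This gives (7) almost surely on the event that the run stays in $\mathcal N$ from time $k_0$ on. Countably many such neighborhoods cover the states of all regular local minimizers, which settles that case.

With exact gradients, the run is deterministic and $V(z^k)$ decreases to $\Phi(x^*)$. So $0\le U(z^k)\le1$ for large $k$, and the same computation applies. $\square$

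The next lemma is stated in the setting of Step 2.

**Lemma A.1.** *Almost surely, if $\{z^j\}$ is bounded, the following holds for every $l\in\mathbb N$, every $\xi$ and all large $k$. Each polynomial $P$ of degree at most $l$, with coefficients bounded by $k^l$, satisfies*

$$p_\xi\,\#\{j\in W_k:|P(z^j)|>3\}\le\#\{j\in W_k:\xi_j=\xi,\ |P(z^j)|>1\}+k^{2/3}.$$

*Proof.* For a fixed polynomial $P'$, the variables $(p_\xi-\mathbf 1[\xi_j=\xi])\,\mathbf 1[|P'(z^j)|>2]$ are martingale differences bounded by $1$. By Azuma's inequality, their sum over $W_k$ exceeds $k^{2/3}$ with probability at most $\exp(-k^{1/3}/2)$.

Only polynomially many admissible $P'$ have all their coefficients in $k^{-1}\mathbb Z$. By a union bound and Borel–Cantelli, none of their sums exceeds $k^{2/3}$ for large $k$. Finally, rounding the coefficients of $P$ to $k^{-1}\mathbb Z$ changes its values on a bounded run by less than $1$ for large $k$. $\square$

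Let $\mathbb K$ be a field of characteristic zero that is complete for a nontrivial valuation $\operatorname{ord}:\mathbb K\to\mathbb R\cup\{\infty\}$. Put $\mathbb O=\{\operatorname{ord}\ge0\}$. The order of a vector is the least order of its coordinates. The *Tate algebra* consists of the power series in $n$ variables whose coefficients have orders tending to infinity. Each such series defines a function on $\mathbb O^n$ whose order is bounded below. We use three standard facts (Bosch et al., 1984; Matsumura, 1980, §40).

- **Noetherian property.** Every ideal of the Tate algebra is finitely generated.
- **Jacobian criterion.** For each nonzero prime ideal $\mathfrak p$, there are $h_1,\dots,h_r\in\mathfrak p$, an $r\times r$ minor $\Delta$ of their Jacobian, and a series $q$, such that $q\Delta\notin\mathfrak p$ and $q\mathfrak p\subseteq(h_1,\dots,h_r)$.
- **Hensel's lemma.** Suppose that $h_1,\dots,h_r$ have coefficients in $\mathbb O$, $\Delta$ is an $r\times r$ Jacobian minor, and $y\in\mathbb O^n$. If $\operatorname{ord}h_i(y)\ge A>2\operatorname{ord}\Delta(y)$ for all $i$, then the $h_i$ have a common zero $y'$ with $\operatorname{ord}(y-y')\ge A-\operatorname{ord}\Delta(y)$.

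The following lemma is the Greenberg–Schappacher theorem. We include the argument for completeness.

**Lemma A.2.** *Given finitely many series in the Tate algebra and $M>0$, there is $A>0$ with the following property. If all the series have order at least $A$ at $y\in\mathbb O^n$, then they have a common zero $y'\in\mathbb O^n$ with $\operatorname{ord}(y-y')>M$.*

*Proof.* The existence of $A$ depends only on the ideal generated. It is trivial for the zero ideal and vacuous for the unit ideal. If it fails for some ideal, the Noetherian property gives a maximal counterexample $\mathfrak p$.

This ideal is prime. Otherwise $h'h''\in\mathfrak p$ for some $h',h''\notin\mathfrak p$. Wherever the generators of $\mathfrak p$ have large order, so does $h'$ or $h''$. The statement for $\mathfrak p+(h')$ or $\mathfrak p+(h'')$ would then supply $y'$.

Take $h_1,\dots,h_r,\Delta,q$ from the Jacobian criterion, scaled to have coefficients in $\mathbb O$. Include the $h_i$ among the generators of $\mathfrak p$. Let $A_0$ work for these generators together with $q\Delta$, and put $A=3A_0+M$.

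Suppose that the generators have order at least $A$ at $y$. If $\operatorname{ord}(q\Delta)(y)\ge A_0$, the choice of $A_0$ supplies $y'$. Otherwise $q(y)$ and $\Delta(y)$ both have order less than $A_0$. Hensel's lemma gives a common zero $y'$ of the $h_i$ with $\operatorname{ord}(y-y')>2A_0+M$. Then $q(y')\ne0$, so all of $\mathfrak p$ vanishes at $y'$. Thus $\mathfrak p$ is not a counterexample. $\square$

## A.2 PROOF OF THEOREM 1 (COVERAGE)

Fix a smooth run for which Lemma A.1 holds. Translate so that $z^*=0$. This preserves that lemma, since translation multiplies coefficient bounds by at most a constant in each fixed degree. We may assume $M>2\delta$.

Suppose that no $K$ works. Choose $k_1<k_2<\cdots$ so that no suitable set exists at time $k_K$ with exponent $K$. Write $K(k)$ for the exponent attached to such a time, so that $K(k)\to\infty$. Fix a nonprincipal ultrafilter $\mathcal U$ on these times. "For most $k$" means on a set in $\mathcal U$. We construct suitable sets for most $k$, which is a contradiction.

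**The field.** For a sequence $y=(y_k)$ of real numbers or vectors, put

$$\operatorname{ord}y=\lim_{\mathcal U}\frac{-\log\|y_k\|}{\log k}\in[-\infty,\infty].$$

If $\operatorname{ord}y>b$, then $\|y_k\|\le k^{-b}$ for most $k$. That inequality in turn implies $\operatorname{ord}y\ge b$.

Let $\mathbb K$ be the real sequences of order greater than $-\infty$, modulo those of order $\infty$. This is Robinson's asymptotic field, and it is complete for the valuation $\operatorname{ord}$ (Lightstone & Robinson, 1975). It contains $\mathbb R$, and a sum of squares in $\mathbb K$ vanishes only if each term does.

Put $\mathbb D=\{y\in\mathbb K^n:\operatorname{ord}y\ge\delta\}$. Let $\mathcal A$ be the ring of series $h=\sum_\iota c_\iota z^\iota$ over $\mathbb K$ with $\operatorname{ord}c_\iota+\delta|\iota|\to\infty$. Define

$$\operatorname{ord}h=\min_\iota(\operatorname{ord}c_\iota+\delta|\iota|).$$

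The ring $\mathcal A$ is complete for this order, and $\operatorname{ord}h(y)\ge\operatorname{ord}h$ on $\mathbb D$. Rescaling the variables by the class of $(k^\delta)$ turns $\mathcal A$ into the Tate algebra and $\mathbb D$ into $\mathbb O^n$. So $\mathcal A$ is Noetherian and Lemma A.2 applies to it.

The Taylor series of any $C^\infty$ function $G$ near $0$ belongs to $\mathcal A$, even if it diverges over $\mathbb R$. By Taylor's theorem, its value at $y\in\mathbb D$ is the class of $(G(y_k))$. Since $Q_\xi\ge0=Q_\xi(0)$, the series of $Q_\xi$ has no constant or linear terms. The maps $T^\pm_\xi$ therefore act on $\mathbb D$, and

$$\operatorname{ord}T_\xi^\pm(y)\ge\operatorname{ord}y. \tag{A.3}$$

**The ideal of the run.** A selection $\mathbf j=(j_k)$ with $j_k\in W_k$ defines a point $z^{\mathbf j}=(z^{j_k})$, whose order is at least $\beta>\delta$.

Call $h\in\mathcal A$ *null* if for every $b$ there are sets $E_k\subseteq W_k$ with $\lim_{\mathcal U}|E_k|/k=0$ such that

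$$\operatorname{ord}h(z^{\mathbf j})\ge b\quad\text{whenever }j_k\notin E_k\text{ for most }k.$$

Call $h$ *$\xi$-null* if this is required only of selections with $\xi_{j_k}=\xi$ for most $k$. The null series form an ideal $\mathcal I$.

*Claim 1. Every $\xi$-null series is null.*

Let $h$ be $\xi$-null and fix $b$. Choose a polynomial $P$ with $\operatorname{ord}(h-P)>b$. Represent it by real polynomials $P_k$ of bounded degree, whose coefficients are bounded by a fixed power of $k$ for most $k$.

Take the sets $E_k$ for $h$ at level $b+1$. For most $k$, we have $|P_k(z^j)|\le k^{-b}$ at every $j\in W_k\setminus E_k$ with $\xi_j=\xi$. Otherwise a selection of violating indices would give $\operatorname{ord}P(z^{\mathbf j})\le b$, although both $h$ and $h-P$ have order greater than $b$ there.

Lemma A.1, applied to $k^bP_k$, shows that $|P_k(z^j)|\le3k^{-b}$ for all but $(|E_k|+k^{2/3})/p_\xi$ indices in $W_k$. Selections that avoid these indices satisfy $\operatorname{ord}h(z^{\mathbf j})\ge b$. This proves the claim.

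Let $H\in\mathcal I$ be the sum of the squares of finitely many generators of $\mathcal I$, and put

$$Z=\{y\in\mathbb D:H(y)=0\}.$$

Every null series vanishes on $Z$.

*Claim 2. For each $y\in Z$ and each $\xi$, at least one of $T^\pm_\xi(y)$ lies in $Z$.*

The Taylor series of $F_\xi$ has real coefficients and no constant term. Hence

$$H(F_\xi(z,s))\,H(F_\xi(z,-s))$$

belongs to the analogue of $\mathcal A$ in the $n+1$ variables $(z,s)$. It is even in $s$. Since $\operatorname{ord}Q_\xi\ge2\delta$, we may substitute $Q_\xi(z)$ for $s^2$. This gives $G_\xi\in\mathcal A$ with

$$G_\xi(y)=H(T_\xi^+y)\,H(T_\xi^-y)\qquad(y\in\mathbb D).$$

If $\xi_{j_k}=\xi$ for most $k$, then $T_\xi^+z^{\mathbf j}=z^{\mathbf j+1}$ exactly in $\mathbb K^n$. Shift the exceptional sets of $H$ back by one index and add the index $k-1$. Since the second factor has order at least $\operatorname{ord}H$, these sets show that $G_\xi$ is $\xi$-null. By Claim 1 it is null, so it vanishes on $Z$. As $\mathbb K$ is a field, one of the two factors vanishes. This proves the claim.

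**The sets.** By Lemma A.2, there is $A$ such that

$$y\in\mathbb D,\ \operatorname{ord}H(y)\ge A\quad\Longrightarrow\quad\operatorname{ord}(y-y')>M\ \text{ for some }y'\in Z. \tag{A.4}$$

Choose a polynomial $R$ with $\operatorname{ord}(H-R)>A$, represented by real polynomials $R_k$. Define

$$S_k=\{z\in\mathbb R^n:\|z\|\le k^{-\delta},\ |R_k(z)|\le k^{-A}\}.$$

Any sequence with $y_k\in S_k$ for most $k$ satisfies the hypothesis of (A.4). Conversely,

$$\operatorname{ord}y>\delta,\ \operatorname{ord}H(y)>A\quad\Longrightarrow\quad y_k\in S_k\ \text{ for most }k. \tag{A.5}$$

*Property (a).* Since $H$ is null, some selection has $\operatorname{ord}H(z^{\mathbf j})>A$. Apply (A.5).

*Property (b).* Suppose that it fails for most $k$, with polynomials $P_k=\sum_\iota c_{\iota,k}(z-z^k)^\iota$ and points $y_k\in S_k$. There are finitely many values of $\xi$, so the same value occurs for most $k$.

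Let $c_\iota$ and $\zeta$ be the classes of $(c_{\iota,k})$ and $(z^k)$. Then $\operatorname{ord}c_\iota\ge0$ and $\zeta\in\mathbb D$, so $h=\sum_\iota c_\iota(z-\zeta)^\iota$ converges in $\mathcal A$.

For $u\in\mathbb D$, the value $h(u)$ is the class of $(P_k(u_k))$. Indeed, when $\|u_k-z^k\|\le\frac12$, the terms of degree at least $l$ contribute at most $C_l\|u_k-z^k\|^l$, whatever the degree of $P_k$.

Since $K(k)\to\infty$, the series $h$ is $\xi$-null, and hence null. Take $y'$ from (A.4), so that $h(y')=0$. All the $c_\iota$ have nonnegative order, so

$$\operatorname{ord}h(y)=\operatorname{ord}\big(h(y)-h(y')\big)\ge\operatorname{ord}(y-y')>M.$$

This contradicts $|P_k(y_k)|>k^{-M}$ for most $k$.

*Property (c).* Suppose that it fails for most $k$, at points $y_k\in S_k$ with $\|y_k\|\le k^{-2\delta}$. Take $y'$ from (A.4). Then $\operatorname{ord}y'\ge2\delta$, and $\|y_k'-y_k\|\le k^{-M}$ for most $k$. For each $\xi$, Claim 2 gives a sign with $T_\xi^\pm y'\in Z$. By (A.3) and (A.5), $T^\pm_\xi(y'_k)\in S_k$ for most $k$. This holds for all $\xi$ at once, which is a contradiction.

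So (a)–(c) hold together for most $k$, contrary to the choice of the times $k_K$. $\square$

## A.3 PROOF OF THEOREM 2 (CONVERGENCE RATE)

**The run is smooth.** Lemma 3 gives (7). Replacing $\mu_k,\nu_k$ by $\mu,\nu$ changes a step by an exponentially small amount.

If $\nabla f(x^*)=0$, take $Q_\xi=\nu s^2+(1-\nu)\|v\|^2$, and let $F_\xi(z,s^+)$ be the update (2) with $s^+$ supplied as an argument. If $\nabla f(x^*)\ne0$, the positive square root is smooth near $z^*$. In that case we include it in $F_\xi$ and take $Q_\xi=0$.

By (R2), the maps $F_\xi$ are smooth and $F_\xi(z^*,0)=z^*$. By (R2) and (A.2), the maps $T_\xi^\pm$ and $V\circ T^\pm_\xi$ are Lipschitz near $z^*$. By (7) and (A.2), $|U(z^j)|=O(j^{-\beta})$.

Fix $M\ge1$ and put $\delta=\beta(1-\vartheta)/3$. Apply Theorem 1 with $3M$ in place of $M$, and let $k$ be large.

**The set $S_k$ contains a point with $U\le k^{-M}$.** Start from $z_0=z^j\in S_k$, given by (a). Suppose that we have constructed $z_l\in S_k$ with $\|z_l-z^*\|\le k^{-2\delta}$ and $k^{-M}<U_l:=U(z_l)\le1$.

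Property (c) gives a point $z_l'$ and a sign for each $\xi$. Apply Lemma 2 at $z_l$ with these signs, and let $D_l$ be the resulting decrease. Choose $\xi$ with $V(T_\xi^\pm z_l)\le V(z_l)-D_l$, and set

$$z_{l+1}=T_\xi^\pm(z_l')\in S_k.$$

Replacing $z_l$ by $z_l'$ changes the successor and its value of $V$ by at most $Ck^{-3M}$. On the other hand, $D_l\ge ck^{-2M}$ by (6). Also $\|z-z^*\|=\|\bar z-z^*\|$ near $z^*$. Therefore

$$U_{l+1}\le U_l-\tfrac12D_l,\qquad \|z_{l+1}-z^*\|\le\|z_l-z^*\|+C\sqrt{D_l}.$$

If $U_{l+1}\le k^{-M}$, we stop. Otherwise, concavity and (6) give

$$U_l^{1-\vartheta}-U_{l+1}^{1-\vartheta}\ge\frac{(1-\vartheta)D_l}{2U_l^\vartheta}\ge c\sqrt{D_l}.$$

Summing over the steps made so far,

$$\|z_{l+1}-z^*\|\le\|z_0-z^*\|+CU_0^{1-\vartheta}\le Ck^{-3\delta}\le k^{-2\delta}.$$

So the construction continues. Each step lowers $U$ by at least $ck^{-2M}$, so it stops after finitely many steps. The $x$-part $y$ of the last point satisfies

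$$\Phi(y)\le\Phi(x^*)+k^{-M},\qquad\|y-x^k\|\le2k^{-\delta}. \tag{A.6}$$

**The uncertainty at $y$ is small.** Fix $i$, write $\phi_y=\phi(y-x^k)$, and put

$$w=\frac{\Sigma_i^{-1}\phi_y}{\|\phi_y\|_{\Sigma_i^{-1}}},\qquad P(x)=\langle w,\phi(x-x^k)\rangle.$$

Then $P(y)=\|\phi_y\|_{\Sigma_i^{-1}}$ and $\|w\|_{\Sigma_i}=1$. By (4), the coefficients of $P$ lie in $[-1,1]$, and $|P(x^j)|\le\sqrt k\,r_k^m$ for $j\in W_{k,i}$.

Since $r_k=O(k^{-\min\{\beta,1\}})$, there is $m_0\ge3M$ such that, for all large $k$ and all $m\ge m_0$,

$$\sqrt k\,r_k^m\le k^{-K},\qquad(2k^{-\delta})^m\le k^{-3M}.$$

Apply (b) with any $\xi$ whose batch contains $i$. It gives $P(y)\le k^{-3M}$. Hence

$$\sigma_k(y)\le\sqrt{N+1}\,k^{-3M}. \tag{A.7}$$

**The output is almost as good as $y$.** We have $C_m\le k/2$ for large $k$. This holds for fixed $m$, and also for $m=\lceil\sqrt{\log k}\,\rceil$ with analytic losses. By Lemma 1 and the definition of $\widetilde x^k$,

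$$\Phi(\widetilde x^k)+\tfrac k2\sigma_k(\widetilde x^k)\le\Phi(y)+2k\sigma_k(y)+k^{-m}\le\Phi(x^*)+2k^{-M}.$$

Since $M$ is arbitrary, this proves (i). It also proves (ii), because the growing order eventually exceeds every $m_0$.

The same inequality gives $\|\widetilde x^k-x^k\|^m\le C/k$. In both cases $m=o(\log k)$, so $\widetilde x^k\to x^*$. $\square$

## A.4 PROOFS FOR SECTION 4

**Proof of Theorem 3.** (i) Take $z=x$, $V=f$ and $T(x)=x-t\nabla f(x)$. Then $D\ge t(1-tL/2)\|\nabla f(x)\|^2$, which gives (6). The deterministic case of Lemma 3 and Section A.3 now apply unchanged.

(ii) Take the state $z^j=(x^j,t_j,1/j)$ and the smooth maps

$$T_i(x,t,u)=\Big(x-t\nabla f_i(x),\ t(1+u)^{-\gamma},\ \frac u{1+u}\Big).$$

These fix $z^*=(x^*,0,0)$. We may assume $\beta\le\gamma$, and then the run is smooth. Increase $\vartheta<1$ so that $\vartheta(3\gamma-1)\ge\gamma$, which is possible because $\gamma>\frac12$. Put $\delta=\beta(1-\vartheta)/3$ and $A=(2M+1)/(1-\gamma)$. Apply Theorem 1 with $5A$ in place of $M$.

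Starting from $z^j\in S_k$, use (c) to continue inside $S_k$, taking the components in cyclic order, up to time at most $k^A$. For $u\ge0$ and $|t|\le1$, the updates of $u$ and $t$ are $1$-Lipschitz in each variable. By induction, at time $l$ these coordinates differ from $1/l$ and $t_l$ by at most $lk^{-5A}$ and $l^2k^{-5A}=O(t_l^2)$, respectively.

A cycle starting at time $l$ therefore moves the $x$-part from $y$ to

$$y^+=y-Nt_l\nabla f(y)+O(t_l^2),$$

and $f(y^+)\le f(y)-\frac12t_l\|\nabla f(y)\|^2+Ct_l^3$.

Put $U=f(y)-f(x^*)+C_1l^{1-3\gamma}$ with $C_1$ large, and $\rho=\|\nabla f(y)\|+t_l$. While $U>0$, (R1) and the choice of $\vartheta$ give

$$U^+\le U-ct_l\rho^2,\qquad\|y^+-y\|\le Ct_l\rho,\qquad U^\vartheta\le C\rho.$$

Initially $|U|=O(k^{-\beta})$. Telescoping $U^{1-\vartheta}$ as in Section A.3 keeps the starting points of the cycles within $Ck^{-3\delta}$ of $z^*$. Points inside a cycle are at most $Ct_l$ further away, so (c) remains applicable.

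While $U>k^{-M}$, each cycle lowers $U$ by at least $ct_lk^{-2M}$. The step sizes up to time $k^A$ sum to at least $ck^{2M+1}$, so $U\le k^{-M}$ is reached before that time. This gives a point of $S_k$ satisfying (A.6). The rest of Section A.3 applies, since $5A\ge3M$. $\square$

**Proof of Corollary 1.** Take $N=1$ and $m=\lceil\sqrt{\log k}\,\rceil$. Apply (4) to each coordinate of $x^j-x^{j+1}=t\nabla f(x^j)$, obtaining a vector fit $\widehat G_k$. Output a minimizer of $\|\widehat G_k\|+k\sigma_k$ on the unit ball around $x^k$.

Let $y$ satisfy (A.6) and (A.7). Lemma 1, applied to each coordinate, gives for large $k$

$$t\|\nabla f(\widetilde x^k)\|\le t\|\nabla f(y)\|+2k\sigma_k(y).$$

A gradient step from $y$ stays near the local minimizer $x^*$. Hence $\|\nabla f(y)\|^2\le C(f(y)-f(x^*))\le Ck^{-M}$, and $M$ is arbitrary. $\square$

**Proof of Theorem 4.** Let $F$ be smooth and even, with $F(y)=y^4$ for $|y|\le4$, $F'>0$ on $(0,\infty)$, and $F'$ constant for large $y$. Consider $f=F\circ\psi$, where $\|\psi-\mathrm{id}\|_{C^2}\le\frac14$.

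These functions are coercive, and their gradients have a common Lipschitz constant $L$. Each has a unique critical point, the zero $x_\psi$ of $\psi$, where the KŁ exponent is $\frac34$. Run gradient descent from $x^0=1$ with step $1/(2L)$. Since $f'(x)\asymp(x-x_\psi)^3$ on $[x_\psi,1]$, the iterates decrease and satisfy $x^k-x_\psi\ge ck^{-1/2}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Start from $\psi_0=\mathrm{id}$. Given $\psi_n$ and its iterates, put

$$\ell=x^k-x_{\psi_n},\qquad\epsilon_n=2\omega_k^{1/4},\qquad h_n(x)=\epsilon_n\,\chi\Big(\frac{x-x_{\psi_n}}\ell\Big).$$

Since $\omega_k$ decays faster than every power, we can choose $k=k_n$, larger than all earlier choices, so that

$$\|h_n\|_{C^{n+2}}\le2^{-n-3},\qquad\epsilon_n\le\ell/8,\qquad\epsilon_n\le\epsilon_{n-1}/3\quad(\text{if }n\ge1).$$

The function $h_n$ vanishes near $x^0,\dots,x^{k_n}$. So the rule gives the same output $y$ at time $k_n$ for $\psi_n+h_n$ and for $\psi_n-h_n$.

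One of these two functions has absolute value at least $\epsilon_n$ at $y$. This is immediate if $h_n(y)=\epsilon_n$. Otherwise $y>x_{\psi_n}+\ell/4$, so $\psi_n(y)\ge3\ell/16\ge\epsilon_n$ and the plus sign works. Let $\psi_{n+1}$ be that function.

The $\psi_n$ converge in $C^\infty$ to an admissible $\psi$. The later perturbations do not change the data up to time $k_n$, and their total size is at most $\epsilon_n/2$. For $f=F\circ\psi$ we conclude that

$$f(\widetilde x^{k_n})-\min f\ge(\epsilon_n/2)^4=\omega_{k_n}\qquad\text{for every }n.\qquad\square$$
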